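# Exact Moment Closure of Polynomial SDEs: Characterization and Decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moments of a polynomial stochastic differential equation (SDE) can be computed exactly when they satisfy a finite linear system of ordinary differential equations (ODEs). Feng, An, Zhan and Xu gave a procedure that searches for such a system, and proved that it terminates on every monomial if the SDE is *pro-solvable*. In this paper, we strengthen their theorem in three ways. First, we prove its converse. Second, we show that an SDE has locally bounded moments of all orders, polynomial in the initial state, if and only if a polynomial embedding turns it into a linear SDE. This class strictly contains the pro-solvable one. Under Hörmander's rank condition at every point, it consists of the SDEs that become pro-solvable after a polynomial change of coordinates. Third, for rational coefficients, termination on one given monomial is decidable and Ackermann-complete. Hardness already holds for a first moment of a quadratic SDE.

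## 1 Introduction

Many verification questions about stochastic dynamical systems reduce to questions about moments. For an SDE with polynomial coefficients, the derivative of a moment is a linear combination of other moments. When only finitely many are involved, a matrix exponential gives all of them exactly.

Feng, An, Zhan and Xu [1] turned this observation into a closure algorithm. Their main theorem states that it terminates on every monomial when the SDE has a block-triangular affine form, which they call pro-solvable. They also give an SDE outside this class on which it terminates for one monomial, and they ask for termination criteria beyond pro-solvability. Their theorem does not say whether other SDEs have all their moments closed, or whether a divergent run can be recognized.

In this paper, we answer both questions. Our contributions are as follows.

- We describe the algorithm as a counter system (Sect. 3), and prove that it terminates on all monomials **if and only if** the SDE is pro-solvable (Theorem 1).
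- We extend exact moment computation to the strictly larger class of *linearly liftable* SDEs, and prove that their moments exist. Among SDEs with all moments, these are exactly the ones whose moment equations all close on finitely many polynomials (Theorem 2). Under Hörmander's condition at every point, they are the pro-solvable SDEs up to a polynomial change of coordinates (Theorem 3).
- For rational coefficients, we prove that termination on a given monomial is decidable, primitive recursive in each fixed dimension, and Ackermann-complete in general (Theorem 4).

**Related work.** The closest work is [1]. The dependency graph in Sect. 4.1 comes from a remark there, which follows [2]. Sontag [3] phrases moment closure for reaction networks as finiteness of a reachable set, and reviews a sufficient feedforward condition. Polynomial processes [4] are defined by preservation of the total degree, which we do not assume. Operators with finite-dimensional invariant spaces of polynomials are surveyed in [5].

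A second line of work concerns linearization. For ODEs, polynomial flows correspond to locally finite derivations [6,7]. Belabbas and Chen [8] give a sufficient graph condition for a linear lift, and Harshana and Belabbas [9] ask whether it is necessary up to automorphisms. Theorem 3 is a statement of this kind for nondegenerate SDEs. Lifts of control-affine systems are studied through Lie algebras in [10,11]. We obtain the lift from the moments alone, using the kernels of the Veretennikov–Krylov expansion [12].

Finally, boundedness of vector addition systems with states (VASS) is in EXPSPACE [13], although finite reachability sets can have Ackermannian size [14,15]. Disequality tests against constants are studied in [16,17]. Our tests are quadratic and involve several counters. Our upper bound borrows the use of cycle spaces from [18], and the tracking of irreducible components by dimension from [19].

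## 2 Problem Formulation

We write $x^\alpha=x_1^{\alpha_1}\cdots x_n^{\alpha_n}$ and $|\alpha|=\sum_i\alpha_i$ for $\alpha\in\mathbb N^n$. The unit vectors are $e_1,\dots,e_n$.

**SDEs and moments.** We consider
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t \tag{1}$$
on $\mathbb R^n$, with real polynomial coefficients and an $m$-dimensional Brownian motion $W$. With $a=\sigma\sigma^\top$, the generator is
$$\mathcal A=\sum_i b_i\partial_i+\tfrac12\sum_{i,j}a_{ij}\partial_i\partial_j=V_0+\tfrac12\sum_{k=1}^mV_k^2 .$$
Here $V_k=\sum_i\sigma_{ik}\partial_i$ for $k\ge1$, and the identity defines the polynomial vector field $V_0$.

The SDE *has all moments* if, from every initial point $x$, the solution is global and $\sup_{s\le t}\mathbb E_x|X_s|^k<\infty$ for all $t,k$. In that case put $P_tf(x)=\mathbb E_x f(X_t)$. For a polynomial $f$, the stochastic integral in Itô's formula is a martingale, so
$$P_tf(x)=f(x)+\int_0^tP_s\mathcal Af(x)\,ds. \tag{2}$$
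If $f$ lies in a finite-dimensional $\mathcal A$-invariant space of polynomials, then (2) gives $P_tf=e^{t\mathcal A}f$.

**The closure algorithm.** Write $\beta\to\beta'$ if $x^{\beta'}$ has a nonzero coefficient in $\mathcal Ax^\beta$. The algorithm of [1] enumerates the set $S_\alpha$ of exponents reachable from $\alpha$, so it terminates exactly when $S_\alpha$ is finite. We allow the exponent $0$, which [1] stores separately.

**Definition 1 (Pro-solvable SDE [1]).** The SDE is *pro-solvable* if its variables can be divided into ordered blocks $x^{(1)},\dots,x^{(r)}$ as follows. For $x_i$ in block $p$, each of $b_i,\sigma_{i1},\dots,\sigma_{im}$ is a linear form in $x^{(p)}$ plus a polynomial in the earlier blocks.

> **Closure Problem.** Determine the SDEs for which the equations of all moments close. For an arbitrary SDE and a given $\alpha$, decide whether $S_\alpha$ is finite.

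## 3 Reduction of the Closure Algorithm to Counter Systems

Let $b_{i,\mu}$ and $a_{ij,\mu}$ be the coefficients of $x^\mu$ in $b_i$ and $a_{ij}$, taken to be zero for $\mu\notin\mathbb N^n$. Differentiation gives $\mathcal Ax^\beta=\sum_{\gamma\in\mathbb Z^n} q_\gamma(\beta)x^{\beta+\gamma}$, where
$$q_\gamma(y)=\sum_i b_{i,\gamma+e_i}\,y_i+\tfrac12\sum_{i,j}a_{ij,\gamma+e_i+e_j}\,y_i(y_j-\delta_{ij}). \tag{3}$$
Let $\Gamma$ be the finite set of $\gamma$ with $q_\gamma\not\equiv0$. The polynomials $y_i$ and $y_i(y_j-\delta_{ij})$, $i\le j$, are linearly independent. Hence $\gamma\in\Gamma$ as soon as one coefficient in (3) is nonzero.

**Definition 2 (Guarded system).** A *guarded system* of dimension $d$ is a finite directed multigraph with an initial configuration $(p_0,y_0)$. A configuration consists of a vertex, called a state, and a vector in $\mathbb Z^d$. Each edge $e:p\to p'$ carries a shift $\gamma_e\in\mathbb Z^d$ and a nonzero polynomial guard $g_e$ of degree at most two. It permits the step
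$$(p,y)\to(p',y+\gamma_e)\quad\text{if }g_e(y)\ne0.$$
The *effect* of a walk is the sum of its shifts. The system is *bounded* if finitely many configurations are reachable.

Thus $S_\alpha$ is the reachable set of the one-state system with shifts $\gamma\in\Gamma$ and guards $q_\gamma$. Its runs stay in $\mathbb N^n$, because $\mathcal Ax^\beta$ is a polynomial.

**Example 1.** Let a logistic population $X_2$ set the growth rate of $X_1$:
$$dX_1=X_1X_2\,dt,\qquad dX_2=(X_2-X_2^2)\,dt+X_2\,dW.$$
The only nonzero shift is $e_2$, with guard $y_1-y_2$. So $S_\alpha$ is finite exactly when $\alpha_2\le\alpha_1$. In particular, reaching a strictly larger exponent does not imply divergence.

## 4 The Class of SDEs Whose Moments All Close

### 4.1 Termination on all monomials forces pro-solvability

The *dependency graph* has an edge $i\to j$ if $x_j$ divides a monomial of one of $b_i,\sigma_{i1},\dots,\sigma_{im}$. The edge is *nonlinear* if some such monomial differs from $x_j$.

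**Lemma 1.** For every edge $i\to j$ there is $\mu\in\mathbb N^n$ with $\mu_j\ge1$ such that $\mu-e_i\in\Gamma$ or $2(\mu-e_i)\in\Gamma$. If the edge is nonlinear, one can take $\mu\ne e_j$.

*Proof.* If the witnessing monomial occurs in $b_i$, take its exponent. Otherwise, order monomials lexicographically with $x_j$ most significant, and let $x^\mu$ be the largest monomial in row $i$ of $\sigma$. Then $\mu_j\ge1$, and $\mu\neq e_j$ if the witness differs from $x_j$. By maximality, the coefficient of $x^{2\mu}$ in $a_{ii}=\sum_k\sigma_{ik}^2$ is the sum of the squared coefficients of $x^\mu$. It is positive, so $2\mu-2e_i\in\Gamma$. ∎

**Theorem 1.** The closure algorithm terminates on every monomial if and only if the SDE is pro-solvable.

*Proof.* Sufficiency is the theorem of [1]. We recall its weight argument for later use. Let $D\ge1$ bound the degrees of $b$ and $\sigma$, and give the variables of block $p$ the weight $D^p$. Then $b_i$ and $\sigma_{ik}$ have weighted degree at most that of $x_i$. So $\mathcal A,V_1,\dots,V_m$ do not increase weighted degree, and each $S_\alpha$ is finite.

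For necessity, first suppose that no cycle of the dependency graph contains a nonlinear edge. Order the strongly connected components so that edges lead to the same or an earlier component. These blocks satisfy Definition 1.

An SDE that is not pro-solvable therefore has a cycle $i_1\to\dots\to i_r\to i_{r+1}=i_1$ with a nonlinear edge. Apply Lemma 1 to each edge, obtaining $\mu^1,\dots,\mu^r$, and use each shift of the form $\mu-e_i$ twice. This gives $\gamma_1,\dots,\gamma_s\in\Gamma$ with sum
$$v=2\sum_l(\mu^l-e_{i_l})=2\sum_l(\mu^l-e_{i_{l+1}})\in\mathbb N^n\setminus\{0\}.$$
The polynomial $R(y)=\prod_l q_{\gamma_l}(y+\gamma_1+\dots+\gamma_{l-1})$ is nonzero. Choose $\beta\in\mathbb N^n$ with $R(\beta)\ne0$. Then $k\mapsto R(\beta+kv)$ is a nonzero polynomial, so it has no root $k\ge k_0$ for some $k_0\in\mathbb N$. From $\alpha=\beta+k_0v$, the sequence $\gamma_1,\dots,\gamma_s$ can be repeated forever. Hence $S_\alpha$ is infinite. ∎

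### 4.2 Linearly liftable SDEs

By Theorem 1, a larger class requires closing the equations on polynomials other than monomials.

**Definition 3.** The SDE is *linearly liftable* if some finite-dimensional space $E\subset\mathbb R[x]$ contains $1,x_1,\dots,x_n$ and is invariant under $\mathcal A,V_1,\dots,V_m$. Equivalently, $E$ is invariant under $V_0,\dots,V_m$.

Pro-solvable SDEs are liftable: take all polynomials of weighted degree at most $D^r$. Let $E^k$ be the span of the products of $k$ elements of $E$. By the Leibniz rule it is invariant under $V_0,\dots,V_m$, and it contains all polynomials of degree at most $k$. In particular, liftability is preserved by polynomial changes of coordinates with polynomial inverse.

The next lemma is the main step. It shows that finiteness for the single operator $\mathcal A$ forces joint finiteness for all the vector fields.

**Lemma 2.** Suppose that the SDE has all moments and that every polynomial lies in a finite-dimensional $\mathcal A$-invariant space. If $\deg P_t(f^2)\le2D$ for all $t\ge0$, then every word in $\mathcal A,V_1,\dots,V_m$ maps $f$ to a polynomial of degree at most $D$.

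*Proof.* On polynomials, $P_t=e^{t\mathcal A}$, and this operator preserves nonnegativity. We have $\mathcal A(g^2)-2g\mathcal Ag=\sum_{k\ge1}(V_kg)^2$. Differentiating $s\mapsto P_{t-s}((P_sg)^2)$ inside a finite-dimensional invariant space gives
$$P_t(g^2)=(P_tg)^2+\sum_{k\ge1}\int_0^tP_{t-s}\big((V_kP_sg)^2\big)\,ds. \tag{4}$$
Fix $j\ge0$ and $k_1,\dots,k_j\ge1$. For $s\in[0,\infty)^{j+1}$ put
$$h_s=P_{s_{j+1}}V_{k_j}P_{s_j}\cdots V_{k_1}P_{s_1}f .$$
These polynomials lie in one finite-dimensional space and depend analytically on $s$. All terms of (4) are nonnegative, so induction on $j$ gives, pointwise on $\mathbb R^n$,
$$P_t(f^2)\ \ge\ \int_{s_1+\dots+s_{j+1}=t}h_s^2\;ds_1\cdots ds_j\ \ge 0.$$
For $j=0$ the integral means $(P_tf)^2$.

Fix $t>0$, and let $e$ be the largest degree of a nonzero $h_s$ on this simplex, if there is one. The homogeneous part of degree $2e$ of the integral is the integral of the squared degree-$e$ parts. It is nonzero by continuity in $s$. The inequality therefore forces $e\le D$.

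Thus $\deg h_s\le D$ for all $s$. The partial derivatives of $h_s$ at $s=0$ are the polynomials $\mathcal A^{l_{j+1}}V_{k_j}\cdots V_{k_1}\mathcal A^{l_1}f$, so these also have degree at most $D$. ∎

**Theorem 2.** The following are equivalent.

1. The SDE has all moments, and $\mathbb E_x[X_t^\alpha]$ is a polynomial in $x$ for all $t$ and $\alpha$.
2. The SDE has all moments, and every monomial lies in a finite-dimensional $\mathcal A$-invariant space of polynomials.
3. The SDE is linearly liftable.

In this case $\mathbb E[X_t^\alpha]=\mathbb E[(e^{t\mathcal A}x^\alpha)(X_0)]$ for every $X_0$ that is independent of $W$ and has finite moments of all orders.

*Proof.* (3)⇒(2). Let $\Phi$ be the vector formed by a basis of $E$. Then $\mathcal A\Phi=A_0\Phi$ and $V_k\Phi=A_k\Phi$, $k\ge1$, for constant matrices $A_k$. By Itô's formula, $Y=\Phi(X)$ solves
$$dY=A_0Y\,dt+\sum_{k\ge1}A_kY\,dW^k$$
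up to the explosion time of $X$. This linear SDE has a global solution with locally bounded moments of all orders. Since $X$ is a linear function of $Y$, the same holds for $X$. The spaces $E^k$ give (2). The argument also applies to the stated random $X_0$ and yields the moment formula.

(2)⇒(3). The degrees of $P_t(x_i^2)$ are bounded uniformly in $t$. By Lemma 2, the span of $1$ and all words applied to $x_1,\dots,x_n$ is finite-dimensional.

(2)⇒(1). This follows from $P_t=e^{t\mathcal A}$.

(1)⇒(2). By the Markov property, $(P_t)$ is a semigroup on $\mathbb R[x]$. By equation (2), $t\mapsto P_tf(x)$ is smooth, with $j$-th derivative $P_t\mathcal A^jf(x)$.

Each $P_t$ is injective. Otherwise some $g\ne0$ has a least time $\tau>0$ with $P_\tau g=0$. Consider a linear relation with nonzero coefficients among $P_{s_1}g,P_{s_2}g,\dots$, where $s_1<s_2<\dots<\tau$. It has at least two terms, and applying $P_{\tau-s_2}$ gives $P_{\tau-s_2+s_1}g=0$, a contradiction. So the uncountable family $(P_sg)_{s<\tau}$ is linearly independent, which is impossible in $\mathbb R[x]$.

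For fixed $f$, the sets $\{t:\deg P_tf\le k\}$ are closed and cover $[0,\infty)$. By Baire's theorem, one of them has an interior point $t$. Differentiating there gives $\deg P_t\mathcal A^jf\le k$ for all $j$. By injectivity, the $\mathcal A^jf$ span a finite-dimensional space. ∎

**Complexity analysis.** Saturating the span of $1,x_1,\dots,x_n$ under $\mathcal A,V_1,\dots,V_m$ terminates exactly on liftable SDEs. If all $P_t(x_i^2)$ have degree at most $2D$, the resulting space consists of polynomials of degree at most $D$. One linear ODE system of dimension at most $\binom{n+Dk}{n}$ then gives all moments of order at most $k$.

### 4.3 Nondegenerate liftable SDEs are pro-solvable in suitable coordinates

We say that *Hörmander's condition* holds if $V_0,\dots,V_m$ and their iterated brackets span $\mathbb R^n$ at every point of $\mathbb R^n$. This is the case, for example, if $a(x)$ is invertible everywhere.

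We use the following standard facts, together with the Levi decomposition over $\mathbb R$ [20–23]. The *real rank* of a real algebraic group is the dimension of a maximal $\mathbb R$-split torus.

- **(F1)** In a connected Lie group, each compact subgroup lies in a maximal one. The maximal compact subgroups are conjugate and are deformation retracts of the group.
- **(F2)** A reductive real algebraic group has a faithful matrix representation closed under transposition. For a real algebraic group closed under transposition, split its Lie algebra as $\mathfrak k\oplus\mathfrak p$ into skew and symmetric matrices. Then $\mathfrak k$ is the Lie algebra of a maximal compact subgroup. The maximal abelian subspaces of $\mathfrak p$ have dimension equal to the real rank.
- **(F3)** A finite 2-group acting smoothly on a Euclidean space has a fixed point.
- **(F4)** Orbits of a unipotent group on an affine variety are closed. A bijective polynomial map between complex affine spaces has a polynomial inverse.

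**Lemma 3.** Let a connected linear algebraic group $G$ act on $\mathbb C^n$, with group and action defined over $\mathbb R$. Suppose that the identity component $G(\mathbb R)^0$ is transitive on $\mathbb R^n$. Let $U$ be the unipotent radical of $G$, and let $H$ be the stabilizer of $0$. Then $G=UH$, and $U$ is transitive on $\mathbb C^n$.

*Proof.* Let $\bar H$ be the image of $H$ in the reductive group $L=G/U$. Write $\bar{\mathfrak h}\subset\mathfrak l$ for their real Lie algebras.

*The compact part.* Since $\mathbb R^n$ is contractible, $H\cap G(\mathbb R)^0$ is connected and homotopy equivalent to $G(\mathbb R)^0$. The latter is homotopy equivalent to $L(\mathbb R)^0$. By (F1), the maximal compact subgroups of these three groups are homotopy equivalent closed manifolds, so they have equal dimension. Compact subgroups meet $U$ trivially. Hence $\bar H$ contains a maximal compact subgroup of $L(\mathbb R)^0$. By (F2) and conjugacy, we may assume
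$$\mathfrak l=\mathfrak k\oplus\mathfrak p,\qquad\bar{\mathfrak h}=\mathfrak k\oplus\mathfrak p_1,\qquad \mathfrak p_1\subset\mathfrak p .$$

*The split part.* Let $T$ be a maximal $\mathbb R$-split torus of $G$. Its dimension is the real rank of $L$. Let $T_j$ be the $2^j$-torsion subgroup of $T(\mathbb C)$. Together with complex conjugation, $T_j$ generates a finite 2-group acting on $\mathbb C^n$. By (F3), $T_j$ fixes a real point.

The fixed sets of the $T_j$ form a descending chain of algebraic sets, and $\bigcup_jT_j$ is Zariski dense in $T$. So the chain stabilizes at the fixed set of $T$, and $T$ fixes a real point. By transitivity, a real conjugate of $T$ lies in $H$. Thus $\bar H$ and $L$ have the same real rank.

*Conclusion.* The identity component of $\bar H$ is closed under transposition. By (F2), a maximal abelian subspace $\mathfrak a$ of $\mathfrak p_1$ is therefore maximal abelian in $\mathfrak p$. Let $\mathfrak p_2$ be the orthogonal complement of $\mathfrak p_1$ in $\mathfrak p$ for the trace form. It is stable under $\mathfrak k$. For $p_i\in\mathfrak p_i$, the skew matrix $k=[p_1,p_2]$ satisfies
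$$\operatorname{tr}(k^2)=\operatorname{tr}(p_1[p_2,k])=0,$$
so $k=0$. Hence $\mathfrak p_2$ commutes with $\mathfrak a$, which forces $\mathfrak p_2=0$.

It follows that $\bar H=L$ and $G=UH$. The orbit $U\cdot0=G\cdot0$ contains $\mathbb R^n$ and is Zariski closed by (F4). So it is $\mathbb C^n$. ∎

**Theorem 3.** Under Hörmander's condition, the statements of Theorem 2 hold if and only if the SDE becomes pro-solvable after a real polynomial change of coordinates with polynomial inverse.

*Proof.* Sufficiency was noted after Definition 3. For necessity, let $\Phi$ be a basis of $E$. It embeds $\mathbb C^n$ as a closed subvariety of $\mathbb C^{\dim E}$. Let $G$ be the identity component of the group of invertible linear maps that preserve this subvariety. It acts on $\mathbb C^n$ and is defined over $\mathbb R$.

Each of $V_0,\dots,V_m$ is the restriction of a real linear vector field tangent to the subvariety, so its flow lies in $G(\mathbb R)^0$. By Hörmander's condition, all orbits of $G(\mathbb R)^0$ in $\mathbb R^n$ are open. There is therefore only one, and Lemma 3 applies.

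Let $U=U_1\supset\dots\supset U_{r+1}=\{1\}$ be the lower central series, and put $J_p=U_p(U\cap H)$. Since $U_p/U_{p+1}$ is central in $U/U_{p+1}$, the subgroup $J_{p+1}$ is normal in $J_p$, and $J_p/J_{p+1}$ is a vector group. Choose a real complement $\mathfrak m_p$ of $\operatorname{Lie}J_{p+1}$ in $\operatorname{Lie}J_p$. The exponential identifies $\mathfrak m_p\otimes\mathbb C$ with $J_p/J_{p+1}$. Consequently
$$(z^{(1)},\dots,z^{(r)})\mapsto\exp(z^{(1)})\cdots\exp(z^{(r)})\cdot0$$
is a polynomial bijection onto $\mathbb C^n$ with real coefficients. By (F4), $z$ is a polynomial coordinate system.

Write $g\in G$ as $uh$ with $u\in U$ and $h\in H$. Conjugation by $h$ preserves each $J_p$ and induces a linear map $A_p$ on $J_p/J_{p+1}$. There is a unique factorization
$$u\,h\exp(z^{(1)})\cdots\exp(z^{(p-1)})h^{-1}=\exp(\tilde z^{(1)})\cdots\exp(\tilde z^{(p-1)})\,w,\qquad w\in J_p.$$
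For fixed $g$, the element $w$ depends only on the blocks before $p$. Block $p$ of $g\cdot z$ equals $A_pz^{(p)}+[w]$, where $[w]$ is the class of $w$ in $J_p/J_{p+1}$.

Differentiate this formula along the flows of $V_0,\dots,V_m$. Each of these fields then preserves, for every $p$, the space of linear forms in $z^{(p)}$ plus polynomials in earlier blocks. So does $\mathcal A$. In the coordinates $z$, the drift and diffusion coefficients are $\mathcal Az_i$ and $V_kz_i$. After discarding empty blocks, they satisfy Definition 1. ∎

*Remark.* The hypothesis cannot simply be dropped. Take $\sigma=0$ and the drift field $(x_1x_3+x_2^2)(x_1\partial_2-2x_2\partial_3)$. It is locally nilpotent, hence liftable. If it were pro-solvable in some polynomial coordinates, its block matrices would be nilpotent, and linear changes within the blocks would make it triangular. Bass [24] proved that it is not triangularizable.

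## 5 Deciding Termination for a Single Moment

From now on, the SDE has rational coefficients and all guards have integer coefficients.

Let $F_0(x)=x+1$ and $F_{k+1}(x)=F_k^{x+1}(x)$, where superscripts denote iteration. Every primitive recursive function is bounded on $x\ge3$ by some $F_k$. The class ACKERMANN consists of the problems decidable in time $F_{\kappa(\ell)}(\kappa(\ell))$ on inputs of length $\ell$, for some primitive recursive $\kappa$. Completeness refers to primitive recursive many-one reductions [25].

### 5.1 Finite closures have at most Ackermannian size

A guarded system has *size at most* $N$, where $N\ge3$, if $N$ bounds its dimension, its numbers of states and edges, and the absolute values of all entries of $y_0$, the shifts and the guard coefficients. A quantity is *controlled* if it is bounded by a primitive recursive function of $N$ that is the same for all systems and all dimensions.

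The plan is to show that a bounded system must stay near subspaces of smaller dimension. We first show that an irreducible quadric has too few lattice points to confine it.

**Lemma 4.** Let $f\in\mathbb Q[y_1,\dots,y_d]$ have degree two and be irreducible over $\mathbb Q$. Let $\rho$ be a prime and $M=\rho^2$. A lattice cube with $2M$ points per side contains at most $4^dM^{d-1}/\sqrt\rho$ zeros of $f$.

*Proof.* The *periods* of $f$, meaning the $h\in\mathbb Q^d$ with $f(y+h)\equiv f(y)$, form a subspace. If its dimension is at least $d-1$, then $f$ is an irreducible quadratic in one rational linear form and has no rational zero. So assume that the dimension is at most $d-2$.

Let $Z$ be the set of zeros in the cube. Scale $f$ to have coprime integer coefficients. By the Schwartz–Zippel bound, $Z$ meets at most $2\rho^{d-1}$ residue classes modulo $\rho$. By Cauchy–Schwarz, at least $|Z|^2/(2\rho^{d-1})$ pairs $(z,z+h)\in Z^2$ have $h\in\rho\mathbb Z^d$.

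Each coordinate of $h$ has at most $4\rho$ possible values. At most $(4\rho)^{d-2}$ such $h$ are periods, and each contributes at most $|Z|$ pairs. For any other $h$, the equation $f(z+h)=f(z)$ defines the empty set or a rational hyperplane. By irreducibility, $f$ does not vanish identically on that hyperplane. Eliminating one coordinate leaves at most $2(2M)^{d-2}$ choices of $z$. Therefore
$$|Z|^2\le2\cdot4^{d-2}\rho^{2d-3}|Z|+8^d\rho^{4d-5}.$$
Hence $|Z|\le2\cdot4^{d-2}\rho^{2d-3}+8^{d/2}\rho^{2d-5/2}\le4^d\rho^{2d-5/2}$. ∎

**Lemma 5.** Consider a bounded, strongly connected system of dimension $d\ge1$ in which the effects of closed walks span $\mathbb Q^d$. Some nonzero polynomial $R$ of controlled degree satisfies $R(y)=0$ for all reachable $(p,y)$.

*Proof.* Let $\ell_1,\dots,\ell_s$ be the primitive integer factors of degree one of the guards, up to sign. Their number is controlled, and by Gauss's lemma so are their coefficients. Let $\lambda_j$ be the linear part of $\ell_j$. For $\epsilon\in\{\pm1\}^s$ put
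$$C_\epsilon=\{v:\epsilon_j\lambda_j(v)>0\text{ for all }j\}.$$
Call $\epsilon$ *admissible* if $C_\epsilon$ contains the effect of a closed walk.

*Step 1: short closed walks.* Fix an admissible $\epsilon$ and a state $p$. We find closed walks $\pi_1,\dots,\pi_d$ at $p$, of controlled length, whose effects $v_1,\dots,v_d$ are linearly independent and lie in $C_\epsilon$.

Let $w_c$ be the effect of a simple cycle $c$. The linear system
$$n_c\ge0,\qquad\epsilon_j\lambda_j\Big(\sum_cn_cw_c\Big)\ge1\quad\text{for all }j$$
is feasible and has controlled size. By Cramer's rule and scaling, it has a controlled integer solution. Put $v=\sum_cn_cw_c$.

Take a closed walk at $p$ of length at most $N^2$ through all states. The effects of this walk, and of the walks obtained by inserting one simple cycle into it, span $\mathbb Q^d$. Choose a basis $u_1,\dots,u_d$ among them. Inserting $Kn_c$ further copies of each $c$ gives closed walks with effects $v_i=u_i+Kv$. These lie in $C_\epsilon$ once $K$ exceeds all $|\lambda_j(u_i)|$. Their determinant is affine in $K$ and nonzero at $K=0$, so one of two consecutive values of $K$ works.

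*Step 2: the polynomial.* Let $L\ge N$ be a controlled bound on the lengths of all these walks. Choose a controlled integer $H$ with $H\ge|\ell_j(y_0)|+|\lambda_j(u)|$ for all $j$ and all effects $u$ of walks of length at most $L$. Choose a controlled prime $\rho$ with $\sqrt\rho\ge4^{d+1}d^2L$. Put $M=\rho^2$ and
$$B_k=\{kM,\dots,(k+1)M-1\}^d.$$

Let $G_{p,\epsilon}(y)$ be the product of $g_e(y+u)$ over the at most $dL$ edge occurrences in $\pi_1,\dots,\pi_d$, where $u$ is the effect of the preceding prefix. It is nonzero exactly when every $\pi_i$ can be executed from $(p,y)$. Define
$$R(y)=\prod_j\prod_{h=-H}^{H}(\ell_j(y)-h)\cdot\prod_{p,\epsilon}\ \prod_{a\in B_0}G_{p,\epsilon}\Big(y+\sum_ia_iv_i\Big),$$
where $\epsilon$ is admissible and the $v_i$ are those of $(p,\epsilon)$. This polynomial is nonzero and has controlled degree.

*Step 3: few obstacles.* Suppose that $(p,y)$ is reachable and $R(y)\ne0$. Then $|\ell_j(y)|>H$. Let $\epsilon_j$ be the sign of $\ell_j(y)$. Extend the walk leading to $(p,y)$ by a shortest walk back to $p_0$, of effect $u$. The resulting closed walk has effect $y-y_0+u\in C_\epsilon$, so $\epsilon$ is admissible.

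Put $\phi(a)=y+\sum_ia_iv_i$. Call $a\in\mathbb N^d$ *reached* if $(p,\phi(a))$ is reachable, and *blocked* if $G_{p,\epsilon}(\phi(a))=0$. If $a$ is reached and not blocked, then every $a+e_i$ is reached. No point of $B_0$ is blocked, so all of $B_0$ is reached.

Linear factors block no point. Indeed, for every prefix effect $u$,
$$\epsilon_j\ell_j(\phi(a)+u)\ge|\ell_j(y)|-|\lambda_j(u)|>0.$$
Since $\phi$ is an invertible rational affine map, the blocked points lie on at most $dL$ quadrics that are irreducible over $\mathbb Q$. By Lemma 4, each cube of side $2M$ contains at most $M^{d-1}/(4d)$ blocked points.

*Step 4: escape.* Assume that at least half of $B_k$ is reached. Join each $a\in B_k$ to each $a'\in B_{k+1}$ by increasing the first coordinate, then the second, and so on. All these paths lie in one cube of side $2M$.

A given point lies on the $i$-th leg for at most $M^{d+1}$ pairs $(a,a')$, because it determines $a'_j$ for $j<i$ and $a_j$ for $j>i$. So at most
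$$dM^{d+1}\cdot\frac{M^{d-1}}{4d}=\frac{M^{2d}}4$$
paths contain a blocked point. Every path from a reached point to an unreached point contains one. Hence at most half of $B_{k+1}$ is unreached.

By induction, every $B_k$ contains a reached point. Since $\phi$ is injective, this contradicts boundedness. ∎

A segment $(p_t,y_t)_t$ of a run is *$\Delta$-thin* if, for some proper subspace $\Theta\subset\mathbb Q^d$, the pair $(p_t,y_t+\Theta)$ takes at most $\Delta$ values.

**Lemma 6.** In a bounded, strongly connected system of dimension $d\ge1$, every run from the initial configuration splits into at most $d$ segments that are $\Delta$-thin, with $\Delta$ controlled.

*Proof.* If the effects of closed walks span a proper subspace $\Theta$, then $p_t$ determines $y_t+\Theta$, and we are done. Otherwise take $R$ from Lemma 5.

We maintain a finite family $\mathcal F$ of pairs $(p,Y)$, where $Y\subsetneq\mathbb C^d$ is an irreducible variety. It *covers* the reachable configurations: each reachable $(p,y)$ has $y\in Y$ for some $(p,Y)\in\mathcal F$. Initially, pair every state with every component of $\{R=0\}$.

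Call $(p,Y)$ *stable* if, for each edge $e:p\to p'$ whose guard does not vanish identically on $Y$, some $(p',Y')\in\mathcal F$ has $Y+\gamma_e\subset Y'$. If this fails for $e$, replace $Y$ at state $p$ by the components of
$$Y\cap\{g_e=0\}\qquad\text{and}\qquad Y\cap(Y'-\gamma_e)\quad\text{for }(p',Y')\in\mathcal F .$$
These have smaller dimension than $Y$. The family still covers, because at a reachable configuration either $e$ is disabled or its successor is covered. By Bézout's inequality [26], the sum $\delta$ of the degrees of all members grows to at most $\delta+\delta(2+\delta)$.

For $k=d-1,\dots,0$, replace unstable members of dimension $k$ until none remains. Round $k$ has at most as many steps as there are members at its start. It does not affect the stability of members of larger dimension. After these $d\le N$ rounds, all members are stable and $\Delta=|\mathcal F|$ is controlled.

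Along a run, stability lets us choose $(p_t,Y_t)\in\mathcal F$ with
$$y_t\in Y_t,\qquad Y_t+(y_{t+1}-y_t)\subset Y_{t+1}.$$
The dimension of $Y_t$ never decreases, so the run splits into at most $d$ segments on which it is constant. On such a segment the inclusions are equalities, so $Y=Y_t-y_t$ does not depend on $t$.

The subspace $\Theta=\{u\in\mathbb Q^d:Y+\mathbb Cu=Y\}$ is proper. If $Y_t=Y_{t'}$, then $Y$ is invariant under all integer multiples of $y_{t'}-y_t$, hence under all complex multiples. So $Y_t$ determines $y_t+\Theta$, and the segment is $\Delta$-thin. ∎

A run is *simple* if it repeats no configuration. Let $\Lambda_d(N)$ be the largest number of configurations in a simple run from the initial configuration of a bounded $d$-dimensional system of size at most $N$.

**Lemma 7.** In a bounded system of dimension $d\ge1$ and size at most $N$, a simple $N$-thin run from the initial configuration has at most $\Lambda_{d-1}(N')$ configurations, with $N'$ controlled.

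*Proof.* Form a graph whose states are the classes $c=(p_t,y_t+\Theta)$ of the run. Whenever the run uses $e$ to pass from class $c$ to class $c'$, include the edge $(c,e,c')$. There are at most $N^2$ such edges.

Let $r_c$ be $y_0$ plus the effect of a shortest path from the initial class to $c$. For each edge, $\eta=r_c+\gamma_e-r_{c'}$ is a controlled integer vector in $\Theta$. By Cramer's rule, some controlled nonzero integer vector $\nu$ is orthogonal to all these $\eta$. Say $\nu_d\ne0$. The projection $\mathrm{pr}:\nu^\perp\to\mathbb Q^{d-1}$ onto the first coordinates has a linear inverse $\iota$.

Give $(c,e,c')$ the shift $\mathrm{pr}(\eta)$ and the guard $\nu_d^2\,g_e(r_c+\iota(z))$. Start in the initial class with $z=0$. This system has dimension $d-1$ and controlled size.

The map $(c,z)\mapsto(p,r_c+\iota(z))$, where $p$ is the state of $c$, sends runs to runs and is injective for each $c$. So the new system is bounded. The given run lifts to a simple run of it, which also shows that the new guards are nonzero. ∎

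**Lemma 8.** There is an absolute constant $c$ such that $\Lambda_d(N)\le F_{d+c}(N^3)$.

*Proof.* We have $\Lambda_0(N)\le N$. Let $d\ge1$, and consider a simple run. It passes through at most $N$ strongly connected components. Each component, started at the configuration where the run enters it, is a bounded system. By Lemma 6, the run splits into at most $N^2$ thin segments.

A segment preceded by $t$ configurations starts at a vector with entries of absolute value at most $N(t+1)$. The same bound holds at the entry to its component. By Lemmas 6 and 7, the segment has at most $\Lambda_{d-1}(T(N+t))$ configurations, for one fixed increasing primitive recursive function $T$.

Choose $c$ with $F_c(x)\ge\max\{T(x)^3,2x\}$ for $x\ge3$, and put $F=F_{d-1+c}$. By induction, one segment increases $x=N+t$ to at most
$$x+F(T(x)^3)\le2F(F(x))\le F^3(x).$$
The whole run therefore has at most $F^{3N^2}(N)\le F^{N^3+1}(N^3)=F_{d+c}(N^3)$ configurations. ∎

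### 5.2 Termination is Ackermann-complete

We take a VASS to be a finite graph whose edges increment a counter, decrement a counter, or do nothing. Counters range over $\mathbb N$. The reachability problem asks for a run between two given states that starts and ends with all counters zero. We use two published results.

- Reachability is ACKERMANN-hard [27,28].
- For some primitive recursive $\kappa$, each positive instance of size $k$ has a witnessing run of length at most $F_{\kappa(k)}(\kappa(k))$. See [18, Sect. 5] and [29, Lemma 6.2].

**Lemma 9.** From a reachability instance one can construct, in primitive recursive time, an SDE with integer coefficients of degree at most two and a coordinate whose closure is infinite exactly when the instance is positive.

*Proof. Step 1: making all runs finite.* We use weak computation in the manner of [14]. Below, "loop" repeats its body any number of times. Let $\Pi_0$ be the instruction $\mathrm{inc}\ c$, and let $\Pi_{k+1}$ be
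$$\text{loop}(\mathrm{dec}\ c;\ \mathrm{inc}\ c';\ \mathrm{inc}\ c_{k+1});\quad\text{loop}(\mathrm{dec}\ c';\ \mathrm{inc}\ c);\quad\mathrm{inc}\ c_{k+1};\quad\text{loop}(\mathrm{dec}\ c_{k+1};\ \Pi_k).$$
This is a VASS with $O(k)$ states and counters. Each loop decrements a counter that its body never increments, so by induction all runs are finite. If the auxiliary counters start at zero and each loop runs as long as possible, then $\Pi_k$ replaces $c$ by $F_k(c)$ and restores those zeros.

Given an instance of size $k$, put $K=\kappa(k)$. Build a VASS with initial state $p_0$ that increments $c$ exactly $K$ times, runs $\Pi_K$, and then simulates the instance. Each simulated step first decrements $c$. Each simulated increment also increments a new counter $u^+$, and each simulated decrement increments a new counter $u^-$. From the target state, an idle edge leads to a new state $f$ with no outgoing edge.

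This VASS has no infinite run. By König's lemma, it has finitely many runs from $(p_0,0)$. At $f$, the number $\delta=u^+-u^-$ is the sum of the original counters. So $\delta\ge0$, and $\delta=0$ is attainable exactly when the instance is positive.

*Step 2: the SDE.* Introduce a variable $s_p$ for each state, a variable for each counter, and one further variable $\xi$. The differentials are sums of the following contributions.

- An idle edge $p\to p'$ adds $s_{p'}\,dt$ to $ds_p$.
- An edge $p\to p'$ that increments $z$ adds $s_{p'}z\,dt$ to $ds_p$.
- An edge $e:p\to p'$ that decrements $z$ has its own Brownian motion $W^e$. It adds $s_{p'}\,dW^e$ to $ds_p$ and $dW^e$ to $dz$.

With one more Brownian motion $W^*$, set
$$ds_f=\xi s_f\,(dt+dW^*),\quad d\xi=\xi\,dW^*,\quad du^+=-u^+dW^*,\quad du^-=u^-dW^*.$$

Consider a monomial $s_pz^\beta$, where $z^\beta$ involves only the counters and $\xi$. Its second derivatives in the state variables vanish. Apart from a multiple of the monomial itself, $\mathcal A$ produces exactly the following terms.

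1. The VASS successors of $(p,\beta)$ appear with positive coefficients. A decrement arises from $s_{p'}\partial_{s_p}\partial_z$, so it requires $\beta_z\ge1$.
2. The terms $\partial_z^2$ lower an exponent by two, with positive coefficients. These *losses* never affect $u^+$, $u^-$ or $\xi$.
3. If $p=f$, the monomial multiplied by $\xi$ appears with coefficient $1+\beta_\xi-\delta$, where $\delta=\beta_{u^+}-\beta_{u^-}$.

Start from the monomial $s_{p_0}$. Deleting the steps of types 2 and 3 from a path leaves a VASS run. Its counters are at least as large, and its values of $u^\pm$ are the same. So all exponents other than $\beta_\xi$ are bounded.

In a negative instance, $\delta\ge1$ at $f$. The exponent of $\xi$ starts at $0$ and cannot pass $\delta-1$, so the closure is finite. In a positive instance, $f$ is reached with $\delta=0$. The coefficient $1+\beta_\xi$ never vanishes, so the closure is infinite. ∎

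**Theorem 4.** Consider inputs $(b,\sigma,\alpha)$ with rational coefficients, dimension $n$ and bit length $\ell\ge3$.

1. For an absolute constant $C$, either $S_\alpha$ is infinite or $|S_\alpha|\le F_{n+C}(\ell)$.
2. Termination of the closure algorithm on $x^\alpha$ is decidable, in primitive recursive time for each fixed $n$.
3. The problem is ACKERMANN-complete, even for SDEs of degree at most two and $|\alpha|=1$.

*Proof.* After clearing denominators, the system of Sect. 3 has size at most $N$, with $N$ primitive recursive in $\ell$. Enlarge the constant $c$ of Lemma 8 so that $N\le F_c(\ell)$ and $(x^2+1)^x\le F_c(x)$ for $x\ge3$. Put $F=F_{n+c}$ and $x=F(N^3)$.

If $S_\alpha$ is finite, each element is reached by a simple run with at most $x$ configurations. Its entries are then at most $Nx$. Hence
$$|S_\alpha|\le(Nx+1)^n\le F(x)\le F^4(\ell)\le F_{n+c+1}(\ell).$$
This proves (1).

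To decide termination, run the algorithm until it stops or has found more exponents than this bound. The time is elementary in the bound, which gives (2) and membership in ACKERMANN. Hardness follows from Lemma 9, since the class is closed under complement. ∎

## 6 Case Studies

**A cubic drift with additive noise.** Consider
$$dX_1=(X_2+X_1^2)\,dt+dW^1,\qquad dX_2=-2X_1(X_2+X_1^2)\,dt+dW^2 .$$
The shifts $(3,-1)$ and $(1,0)$ have guards $-2y_2$ and $y_1-2y_2$. The first leads from any nonzero exponent to some $(k,0)$ with $k\ge1$, and the second then repeats forever. So the algorithm of [1] diverges on every nonconstant monomial.

Nevertheless, $Z=X_2+X_1^2$ satisfies
$$dX_1=Z\,dt+dW^1,\qquad dZ=dt+2X_1\,dW^1+dW^2.$$
The SDE is thus linear in the coordinates $(X_1,Z)$, and Theorem 2 gives all its moments exactly. For instance, $\mathbb E[X_1(t)]=t^2/2$ from the origin.

**The benchmark `coupled3d`.** This is the SDE of [1] that is not pro-solvable but has a finite closure for $x_1^2x_2^2$. Its first equation is
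$$dX_1=-\tfrac12X_1(1+X_2)^2dt+X_1(1+X_2)\,dW^1.$$
The pair $(X_2,X_3)$ solves a linear SDE with independent noise and generator $\mathcal A_0$. For $g\in\mathbb R[x_2,x_3]$,
$$\mathcal A(x_1^kg)=x_1^k\Big(\tfrac12k(k-2)(1+x_2)^2g+\mathcal A_0g\Big).$$
Since $\mathcal A_0$ does not raise degrees, $S_\alpha$ is finite exactly when $\alpha_1\in\{0,2\}$. The algorithm diverges on all other monomials, in agreement with Theorem 1.

## 7 Conclusion

Pro-solvability is the exact condition for the closure algorithm to terminate on all monomials. Linear liftability is the exact condition for all moments to exist and close on arbitrary polynomials. Under Hörmander's condition, the two agree up to a polynomial change of coordinates. For one monomial and rational coefficients, termination is decidable and Ackermann-complete.

**Limitations.** Theorem 4 concerns the algorithm. Outside the liftable class, the resulting ODE describes the true moments only under an integrability assumption, as in [1]. The bound in Theorem 4 is far too large for practical use. Theorems 1–3 use that $\sigma$ itself is polynomial, so they do not cover square-root diffusions.

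**Future work.** Saturation recognizes liftable SDEs, but we give no procedure that recognizes the others. A computable degree bound for the coordinates in Theorem 3 would provide one under Hörmander's condition. The exact complexity of termination in small fixed dimensions also remains to be determined.
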